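# Robust Instances of an Escape Problem for Polynomial Maps of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the question whether a point leaves a closed subset of $\mathbb R^d$ under iteration of a real polynomial map of degree at most $D$, given by its coefficients in the bit-model of real computation. A partial decision method is *complete* if it halts on every instance whose answer survives all small perturbations of the input. Neumann gave a complete method for arbitrary continuous maps and asked whether his approach extends to polynomial maps of higher degree. We prove that for $d=1$ his algorithm is complete for every $D\ge1$. We also prove that there are constants $D_0,d_0$ such that no complete method exists when $d\ge3$ and $D\ge D_0$, or when $D\ge2$ and $d\ge d_0$. In the latter case the set may be fixed to be the unit cube. The case $d=2$ remains open.

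**Keywords:** dynamical systems, computable analysis, polynomial maps, robustness.

## 1 Introduction

A basic verification task is to determine whether the orbit of a point $x_0$ under a map $f$ ever leaves a closed set $A$. If the data are accessible only through approximations, an algorithm can halt only on *robust* instances, those whose answer is locally constant. A sound algorithm that halts on all of them is called *complete* [19].

The main theorem of Neumann [20] provides a complete algorithm for continuous maps of $\mathbb R^d$. It certifies that a point is trapped by finding a compact set that is mapped into its own interior. Completeness holds because, in the absence of such a set, small local modifications of $f$ make the point escape. Related links between noise, trapping regions and decidability appear in [6, 2, 4]. For $C^1$ diffeomorphisms with hyperbolic periodic points, an analogous perturbation result is the connecting lemma of Bonatti and Crovisier [5].

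Polynomials of bounded degree cannot be modified locally, so an instance may be robust among polynomials without being robust among continuous maps. Neumann nevertheless derived complete methods for affine maps and, assuming density of hyperbolicity, for the critical orbit of $z^2+c$. He asked whether this extends to multivariate polynomials of higher degree. Since then, Neumann and Tembo [21] have given complete methods for universal termination of linear and affine loops. For exact inputs, termination of polynomial loops [17] and Lyapunov stability of polynomial vector fields [13] have been shown undecidable. Undecidability for exact inputs does not exclude a complete method, which may diverge on non-robust instances.

We first strengthen Neumann's theorem for real polynomials in one variable (Theorem 11). Whenever his algorithm diverges on a polynomial of degree at most $D$, there are escaping instances arbitrarily close by that are again polynomials of degree at most $D$. If $A$ is compact and $x_0$ is an interior point, only the coefficients need to be changed. The algorithm is therefore complete in every degree, without any conjecture. We show that only finitely many cycles obstruct the escape, and we open them by a perturbation of high degree. The straightening technique of Douady and Hubbard [8] then restores the degree.

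We then answer Neumann's question in the negative (Theorem 19). In three or more variables and sufficiently large fixed degree, no algorithm at all is complete. The same holds for quadratic maps and the unit cube in sufficiently large fixed dimension.

The proof builds a polynomial map that runs a counter program and tests its own coefficients while doing so. The counter, encoded in the manner of Conway [7], is the time spent near a saddle point. The estimates for such passages follow Shilnikov [22] and Lin [14]. As the counter grows, the orbit becomes sensitive to ever smaller perturbations. We arrange that a perturbation stops the computation before it can falsify it. The degree bound enters through the Bautin ideal, as in [3, 9].

Section 2 fixes the setting and states the results that we quote. Section 3 treats one variable and Section 4 treats three or more. The estimates for Section 4 are proved in the appendices.

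## 2 Preliminaries

### 2.1 Complete Decision Methods

We use the framework of computable analysis [23] with the representations of [20]. A point of $\mathbb R^d$ is given by arbitrarily small rational neighbourhoods. A closed set $A$ is given by finite unions of dyadic cubes that exhaust its interior $A^\circ$ and its complement. The basic neighbourhoods of $A$ are thus the sets
$$\{A' : K\subseteq (A')^\circ,\ L\cap A'=\emptyset\},$$
where $K\subseteq A^\circ$ and $L\subseteq\mathbb R^d\setminus A$ are compact.

An instance $(f,A,x_0)$, with $x_0\in A$, is *escaping* if $f^n(x_0)\notin A$ for some $n$, and *trapped* otherwise. It is *robust* if all nearby instances have the same answer. A decision method is *complete* if it never gives a wrong answer and halts on all names of all robust instances.

**Definition 1.** A *robust invariant* of $f$ is a compact set $V$ with $f(V)\subseteq V^\circ$.

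**Theorem 2** (Neumann [20, Theorem 15]). *There is a complete decision method for instances with continuous $f\colon\mathbb R^d\to\mathbb R^d$, where maps carry the compact-open topology. It halts if and only if the instance is escaping or $f$ has a robust invariant $V\subseteq A^\circ$ with $f(x_0)\in V^\circ$.*

### 2.2 Polynomial Instances

Let $\mathcal P_{d,D}$ be the space of real polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $D$. A map is given by all its coefficients, so vanishing coefficients can be perturbed too.

**Definition 3.** The *Polynomial Escape Problem* $\mathrm{PE}(d,D)$ asks whether a given instance $(f,A,x_0)$ with $f\in\mathcal P_{d,D}$ is escaping.

A name of $f$ as a continuous map is computable from its coefficients. Neumann's algorithm is therefore a sound method for $\mathrm{PE}(d,D)$.

### 2.3 Results from the Literature

**Theorem 4** ([16], [15, Chapter IV]). *A real polynomial of degree at least two has finitely many non-repelling cycles. If the iterates of an interval are pairwise disjoint and have bounded union, then they converge to a cycle.*

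**Theorem 5** (Morita [18]). *There is a deterministic reversible two-counter machine for which halting from a given configuration is undecidable. Here each configuration has at most one successor and at most one predecessor, and the instruction leading to or from it is determined by the state and by which counters vanish.*

**Theorem 6** (Division with bounds [11, 10]). *Let $h_1,\dots,h_N$ be holomorphic germs at $0\in\mathbb C^n$, and let $W$ be a neighbourhood of $0$. There are a neighbourhood $W'$ of $0$ and a constant $C$ such that every bounded holomorphic $h$ on $W$ whose germ lies in the ideal $(h_1,\dots,h_N)$ satisfies $|h|\le C\,(\sup_W|h|)\max_j|h_j|$ on $W'$.*

We also use the measurable Riemann mapping theorem [1] and the stable manifold theorem for maps that need not be invertible [12]. The latter is used in the following standard form. For maps close to a hyperbolic linear map near a box, the local stable and unstable manifolds are graphs over the corresponding factors. They depend continuously on the map in the $C^\infty$ topology, and they are jointly analytic in the point and the parameter for analytic families.

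## 3 Polynomials in One Variable

### 3.1 Broken Orbits

Let $f$ be a real polynomial of degree at least two. For a point $p$ of period $\ell$, write $F=f^{2\ell}$, so that $F'(p)\ge0$. A *side* of $p$ is a short open interval with endpoint $p$.

If $F'(p)<1$, both sides are called *stable*. If $F'(p)\ge1$, we take sides so short that on their closure $F'>0$ and $p$ is the only fixed point of $F$. Such a side is *stable* if $F$ moves its points towards $p$, and *unstable* otherwise. An orbit *lands* on a cycle if it contains it.

**Definition 7.** A *broken orbit* from $x$ to $y$ with $m\ge0$ breaks consists of points $x=y_0,y_1,\dots,y_m$ and periodic points $p_1,\dots,p_m$ such that:

1. the orbit of $y_{j-1}$ converges to the cycle of $p_j$, possibly by landing on it;
2. $y_j$ lies in an unstable side of $p_j$;
3. $y=f^n(y_m)$ for some $n\ge1$.

**Lemma 8.** *If there is a broken orbit from $x$ to $y$, then there are real polynomials $g_j\to f$, converging locally uniformly on $\mathbb C$, points $x_j\to x$, and $n_j\ge1$ with $g_j^{n_j}(x_j)\to y$.*

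*Proof.* We use induction on $m$, for all $f$ at once. The case $m=0$ is trivial. If two of the $p_j$ lie on the same cycle, the broken orbit can be shortened. So assume that the cycles are distinct.

Put $p=p_m$ and $z=y_{m-1}$. By symmetry, assume $y_m>p$. Let $S$ consist of the cycles of $p_1,\dots,p_{m-1}$ and of the orbits of those $y_0,\dots,y_{m-2}$ that land. This finite forward invariant set misses the orbits of $p$ and $z$.

Let $f_t=f+tq$, where the real polynomial $q$ vanishes to high order on $S$. For $j<m$, the iterate $F_t$ associated with $p_j$ satisfies $F_t-\mathrm{id}=(F-\mathrm{id})(1+O(t))$ on the sides of $p_j$. Hence these sides keep their type for small $t$. Landing orbits are unchanged. An orbit that converges without landing enters a stable side, which is an open condition. Thus the first $m-1$ breaks persist. We now remove the last one.

*Case 1: $z$ lies on the cycle of $p$.* The map $f$ is a local diffeomorphism along the cycle, and $y_m$ has iterated $F$-preimages converging to $p$. So points arbitrarily close to $z$ are mapped to $y_m$ by an iterate of $f$. Take $q=0$ and replace $z$ by such a point.

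*Case 2: $z$ is not on the cycle, but $f^k(z)=p$.* Let $q$ also vanish to high order on this cycle. Let it vanish on the rest of the orbit of $z$, except at the last point outside the cycle. Choose its sign there so that $\partial_tf_t^k(z)>0$ at $t=0$. For small $t_0>0$, the point $f_{t_0}^k(z)$ lies in $(p,y_m)$, so $F_{t_0}^N(f_{t_0}^k(z))\ge y_m$ for some $N$. At $t=0$ this expression equals $p$. Hence it equals $y_m$ for some $t\in(0,t_0]$.

*Case 3: the orbit of $z$ does not land.* Then the left side of $p$ is stable and contains some $f^k(z)$, and $F'(p)=1$. The multiplier $(f^\ell)'(p)$ is $+1$, because otherwise $f^\ell$ would exchange the two sides and they would have the same type. Let $q$ be $1$ at the predecessor of $p$ on the cycle and $0$ on the rest of the cycle. Then $\partial_tF_t(p)=2$ at $t=0$. So $F_t>\mathrm{id}$ on both closed sides for small $t>0$. The intermediate value argument of Case 2 applies again.

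In each case, a polynomial arbitrarily close to $f$ has a broken orbit with $m-1$ breaks whose ends are arbitrarily close to $x$ and $y$. The induction hypothesis finishes the proof. ∎

The $g_j$ may have large degree. The straightening construction of [8] repairs this.

**Lemma 9.** *Let real polynomials $g_j$ converge to $f$ locally uniformly on $\mathbb C$, and let $R>0$. For large $j$ there are real polynomials $f_j\to f$ of the same degree as $f$, and homeomorphisms $h_j$ of $\mathbb R$ converging locally uniformly to the identity, such that $f_j\circ h_j=h_j\circ g_j$ on $[-R,R]$.*

*Proof.* Increase $R$ so that $|f(z)|\ge4|z|$ and $f'(z)\ne0$ for $|z|\ge R$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,R]$ and to $0$ on $[2R,\infty)$. Put $G_j(z)=f(z)+\chi(|z|)(g_j(z)-f(z))$.

For large $j$ this map is quasiregular, with complex dilatation tending to zero. It is holomorphic outside the annulus $R\le|z|\le2R$, which each orbit meets at most once. Pull back the standard complex structure from $|z|>2R$ by the iterates of $G_j$, and keep the standard structure at points that never get there. This gives an invariant Beltrami coefficient that is symmetric under conjugation and tends uniformly to zero.

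Its integrating map $h_j$, normalised to fix $0$ and $1$, preserves $\mathbb R$ and tends to the identity. The map $f_j=h_jG_jh_j^{-1}$ is entire and proper, of topological degree $\deg f$. It is therefore a real polynomial of that degree, and $f_j\to f$. ∎

### 3.2 Completeness

**Lemma 10.** *Let $D\ge1$ and let $K\subseteq\mathbb R$ be compact. Suppose that $g^n(x)\in K$ for all $n\ge1$ and all $(g,x)$ near $(f,x_0)$ in $\mathcal P_{1,D}\times\mathbb R$. Then every open set $W\supseteq K$ contains a robust invariant $V$ of $f$ with $f(x_0)\in V^\circ$.*

*Proof.* If $f(x)=ax+b$, the hypothesis forces $|a|<1$. A small closed metric neighbourhood of the orbit of $f(x_0)$ then serves as $V$. So let $\deg f\ge2$. Choose a small open interval $U\ni x_0$ whose endpoints are not preperiodic.

*Step 1: broken orbits from $U$ end in $K$.* Suppose one ends at distance $2\delta>0$ from $K$. Stop the orbits of Lemma 8 at the first positive time at which their distance from $K$ exceeds $\delta$. These segments lie in a fixed bounded set. Lemma 9 turns them into orbits of maps $f_j\to f$ in $\mathcal P_{1,D}$ that leave $K$, contrary to the hypothesis.

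*Step 2: an invariant union of intervals.* Call a cycle *special* if it is non-repelling or a critical point lands on it. There are finitely many special cycles. Call a special cycle *attained* if it attracts the end point of some broken orbit from $U$.

Let $\mathcal J$ consist of $U$ and of the unstable sides of the points of attained cycles, with outer endpoints chosen not to be preperiodic. Put
$$M=\bigcup_{J\in\mathcal J}\ \bigcup_{n\ge1}f^n(J).$$
Then $M\subseteq K$ by Step 1. Each unstable side $J\in\mathcal J$ lies in $M$, since $J\subseteq F(J)$.

If two iterates of $J\in\mathcal J$ meet, the union of its iterates has finitely many components. In that case put $N_J=\emptyset$. Otherwise the iterates converge to a cycle, by Theorem 4, and they eventually enter a stable side of a point $p$ of this cycle. Let $N_J\subseteq W$ be the forward orbit of a very short such side, closed. If $F'(p)<1$, use a small closed interval about $p$ instead. Then $N_J$ is a finite union of compact intervals, is attracted to the cycle, and contains almost all iterates of $J$.

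The set $M'=M\cup\bigcup_JN_J$ is thus a finite union of non-degenerate intervals. Its closure $C$ satisfies $f(x_0)\in C$ and $f(C)\subseteq C\subseteq W$, and $C\setminus M'$ is finite.

*Step 3: if $p\in\partial C$ is periodic, its side outside $C$ is stable.* Suppose not. Then the cycle of $p$ is not attained.

If the inner side were stable, the cycle would be special and would attract points of $M'$. It would then attract points of $M$ and be attained. So both sides are unstable, and no $N_J$ is attracted to this cycle.

No point of $M$ lands on the cycle either. Otherwise $p=f^n(z)$ with $z\in J\in\mathcal J$ and $n\ge1$. Since $p\notin C^\circ$, the point $z$ is critical for $f^n$, so the cycle would again be special and attained.

The set $Z$ of points of $C$ that land on the cycle is therefore contained in $C\setminus M'$, and is finite. By the choice of endpoints, $Z$ misses the compact set
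$$C_0=\bigcup_{J\in\mathcal J}\bigl(f(\overline J)\cup N_J\bigr).$$
As $C=C_0\cup f(C)$, we get $f(Z)=Z$, so $Z$ is the cycle itself. In particular, $p$ is its own only $F$-preimage in $C$.

Take a small interval $I$ about $p$ that misses $f^n(C_0)$ for $n<2\ell$. By compactness we may assume that all $F$-preimages in $C$ of points of $I$ lie in the closed sides of $p$. They then lie in $I$, as both sides are unstable. Hence, if $f^n(C_0)$ meets $I$, so does $f^{n-2\ell}(C_0)$. It follows that no $f^n(C_0)$ meets $I$. This contradicts $p\in\overline{M'}$.

*Step 4: the robust invariant.* Each of the finitely many points of $\partial C$ is eventually mapped into $C^\circ$ or onto a periodic point of $\partial C$. By Step 3, $\operatorname{dist}(f^n(x),C)\to0$ uniformly on a neighbourhood of $C$. There the function
$$L(x)=\sup_{n\ge0}\Bigl(2-\frac1{n+1}\Bigr)\operatorname{dist}(f^n(x),C)$$
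is continuous and vanishes on $C$. It satisfies $L(x)\ge\operatorname{dist}(x,C)$, and $L(f(x))<L(x)$ for $x\notin C$. Take $V=\{L\le\delta\}$ for small $\delta>0$. ∎

**Theorem 11.** *Let $D\ge1$, and let $(f,A,x_0)$ be an instance of $\mathrm{PE}(1,D)$ on which Neumann's algorithm does not halt.*

1. *The instance is trapped, and it is a limit of escaping instances $(f_n,A_n,x_n)$ with $f_n\in\mathcal P_{1,D}$.*
2. *If $A$ is compact and $x_0\in A^\circ$, one can take $A_n=A$ and $x_n=x_0$.*

*In particular, the algorithm is a complete decision method for $\mathrm{PE}(1,D)$.*

*Proof.* The instance is trapped by Theorem 2. By the same theorem, the hypothesis of Lemma 10 cannot hold with $K\subseteq A^\circ$. We derive that hypothesis from the failure of either claim.

Suppose all nearby instances are trapped. Then there is a compact $K\subseteq A^\circ$ such that $(g,K\cup\{x\},x)$ is trapped for all $(g,x)$ near $(f,x_0)$. For each $n\ge1$, the pairs with $g^n(x)\ne x$ are dense. Hence $g^n(x)\in K$ for all nearby pairs.

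Now let $A$ be compact, with $[x_0-2\delta,x_0+2\delta]\subseteq A$. Suppose that $x_0$ is trapped under all $g$ near $f$. There is $\epsilon\in(0,1)$ such that, for $(g,x)$ near $(f,x_0)$ and $|s-1|\le\epsilon$, this applies to the conjugate of $g$ by $y\mapsto x_0+s(y-x)$.

Let $y$ lie on the $g$-orbit of $x$, and put $y'=x_0+y-x$. Varying $s$ shows that $A$ contains the interval of radius $\epsilon|y'-x_0|$ about $y'$. By the choice of $\delta$, it always contains the interval of radius $\epsilon\delta$ about $y'$. For $|x-x_0|\le\epsilon\delta/2$, the orbit therefore lies in
$$K=\{y:[y-\epsilon\delta/2,\,y+\epsilon\delta/2]\subseteq A\}.\qquad∎$$

## 4 Polynomial Maps in Three or More Variables

### 4.1 A Counter Program

We use three partial injections of the positive integers. Let $C_1(n)=3n/2$ for even $n$, and $C_2(n)=7n/5$ for $5\mid n$.

To define $C_3$, assign distinct primes $\ge11$ to the states and counters of the machine in Theorem 5, and choose a further prime $p_0\ge11$. An integer encodes a configuration if exactly one state prime divides it, and does so exactly once. The exponents of the counter primes give the counters. The map $C_3$ performs one step of the machine and multiplies by a fixed power of $p_0$, so large that $C_3(n)>n$.

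The set of integers with finite $C_3$-orbit is undecidable. There is an integer $B_3$, coprime to $210$, such that $n\bmod B_3$ determines whether $C_3^{\pm1}(n)$ is defined and determines the ratio $C_3^{\pm1}(n)/n$. These ratios involve only primes dividing $B_3$.

Starting from $n=1$, repeat the following *round* forever.

```
for j = 1, 2, 3:                                  (block j)
    if n is not in dom C_j:
        while n is in ran C_j:  n := C_j^{-1}(n)  (down loop)
        while n is in dom C_j:  n := C_j(n)       (up loop)
n := n + 1
```

Every block restores $n$, so round $m$ starts with $n=m$. Block 3 supplies undecidability. Blocks 1 and 2 will supply the tests.

Each instruction $I$ inspects $n$ modulo an integer $B_I$. We take $B_I=2,3,2$ for the three instructions of block 1, and $5,7,5$ for those of block 2. We take $B_3$ in block 3 and $1$ for the increment. Put $B=210B_3$.

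We rewrite the program as a finite bipartite directed graph. Each state $P$ has a *slope* $\rho_P>0$. Each edge $e\colon P\to Q$ has an *offset* $\tau_e$ and a *residue* $j_e\in\{0,\dots,B-1\}$, and edges leaving the same state have different residues. The edge $e$ sends $(P,n)$ to $(Q,\rho_Pn+\tau_e)$ when $n\equiv j_e\pmod B$.

Instruction $I$ with value $n$ is represented by a state of slope $B_I$ with value $nB/B_I$. For each residue of $n$ modulo $B_I$, an edge leads to a separate auxiliary state, where the value is $nB$. Suppose that for this residue $I$ multiplies $n$ by $\alpha$ and passes to $I'$. Then the auxiliary state has slope $\alpha/B_{I'}$ and a single edge to the state of $I'$. All offsets vanish except on the second edge of the increment, where $\alpha=1$ and the offset is $B/B_{I'}$.

Let $(P_k,n_k)$ be the resulting run, and let $e_k$ be the edge taken at step $k$. Delete all edges that are never taken. Put $T_k=\lfloor n_k/B\rfloor$. If step $k$ belongs to round $m$, define its *height* $H_k$ by
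$$n_{k+1}=H_km+\tau_{e_k}.$$
The *type* of a block is its sequence of edges and heights.

**Lemma 12.**

1. *We have $n_k\to\infty$. For some edge $e_*$, leaving a state of slope at least $1$, the set $\{T_k:e_k=e_*\}$ is undecidable.*
2. *The heights of the steps along an edge $e$ have a maximum $H_e$ and accumulate at most at $0$.*
3. *The type of block $1$, $2$ or $3$ in round $m_0$ recurs in all rounds congruent to $m_0$ modulo a suitable power of $6$, $35$ or $B_3$, respectively.*

*Proof.* The run is deterministic and not eventually periodic, so no pair $(P,n)$ repeats. The values inspected by the up loop of block 3 are exactly those with finite $C_3$-orbit, and finitely many edges leave its state. This gives (1).

A height is a constant depending on the edge, times a product of factors from a finite subset of $(0,1)$. This gives (2). A block performs finitely many multiplications and residue tests, all involving only its own primes. This gives (3). ∎

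A step along $e$ with height $H_e$ is a *top step*. Put $b_e=1/8$ for the edges that leave the state of the down loop in block 1 or 2 when the loop condition fails. Put $b_e=0$ for all other edges.

### 4.2 A Network of Saddles

For each state $P$ and each edge $e$ leaving it, put
$$E=\exp(B),\quad \Lambda=10E,\quad c_P=\exp(-\rho_PB),\quad\theta_e=\exp(-j_e),\quad\gamma_e=\exp(-\rho_Pj_e-\tau_e).$$
These constants satisfy
$$E^{T_k}\exp(-n_k)=\theta_{e_k},\qquad \gamma_{e_k}c_{P_k}^{T_k}=\exp(-n_{k+1}).\tag{1}$$

We use coordinates $(x_1,x_2,y)$ on $\mathbb R^3$. Number the states $1,2,\dots$, and put $y_P=5\Lambda P$ and $O_P=(0,0,y_P)$. At the states of one class of the bipartition write $(x,w)=(x_1,x_2)$, and at the others write $(x,w)=(x_2,x_1)$. Let $\bar y=y-y_P$ and $L_e=\log(x/(E\theta_e))$. Define
$$\begin{aligned}
R_P&=\{|x|\le1.2E,\ |w|\le1.2E,\ |\bar y|\le1\},\\
S_P&=\{|x|\le1.5,\ |w|\le2,\ |\bar y|\le1\},\\
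S_e&=\{|L_e|\le0.1,\ |w|\le2,\ |\bar y|\le0.1\},
\end{aligned}$$
and let $R=\bigcup_PR_P$.

**Lemma 13.** *There is a bounded smooth map $F\colon\mathbb R^3\to\mathbb R^3$, vanishing near $0$, whose $i$-th component is divisible by $x_i$ for $i=1,2$, with the following properties.*

1. *Near $S_P$ it is $(x,w,\bar y)\mapsto(Ex,c_Pw,\Lambda\bar y)$.*
2. *Near $S_e$, for $e\colon P\to Q$, it is given in the coordinates of $P$ by*
$$x\mapsto1,\qquad w\mapsto(\gamma_e/c_P)\exp(L_e/2)\,w,\qquad y\mapsto y_Q+400(L_e^2+\bar y^2).$$
3. *It sends to distance at least $1$ from $R$ all points outside $R$, and all points of $R_P$ with $|w|\le2$ that lie neither in $S_P$ nor in any $S_e$.*

*Proof.* Let $\phi$ be smooth, bounded and non-decreasing, zero for $y\le1$, and equal to $y_P+\Lambda\bar y$ for $|\bar y|\le2$. Choose bounded odd smooth functions $\alpha,\beta_P$ such that

- $\alpha(x)=Ex$ on $[0,2]$ and $\alpha\ge2E$ on $[2,\infty)$;
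- $\beta_P(w)=c_Pw$ on $[0,3]$ and $\beta_P\ge2E$ on $[E,\infty)$.

Let $F_0$ act on $y$ by $\phi$. Let it act on $(x,w)$ by $(\alpha,\beta_P)$ for $|\bar y|\le2$, cut off to zero at $|\bar y|=3$.

If $y$ has distance at least $1$ from all $y_P$, then $\phi(y)$ has distance at least $\Lambda$ from them. If $|\bar y|\le1$ and either $|x|\ge1.5$ or $|w|\ge E$, then the image has $|x|\ge1.5E$ or $|w|\ge1.5E$. So $F_0$ satisfies (1) and (3).

In a small neighbourhood of $S_e$, choose cutoffs $\chi,\chi^+$ with $\chi=1$ near $S_e$ and $\chi^+=1$ on the support of $\chi$. Interpolate between $F_0$ and the formula in (2), using $\chi$ for $x$ and $\chi^+$ for $w$ and $y$. Consider a point of this neighbourhood with $|w|\le2$ that is not in $S_e$. If $\chi>0$, its image has $y-y_Q\in[4,10]$. If $\chi=0$, its image has $x\ge2E$. Hence (3) is preserved. ∎

Fix a rational cube $\Omega$ whose interior contains $R$ and the closure of $F(\mathbb R^3)$. Let $g$ be uniformly close to $F$ on $\Omega$. A *passage* of *length* $T\ge-1$ with *exit* $e$ is an orbit segment with $X_0,\dots,X_T\in S_P$ and $X_{T+1}\in S_e$.

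After a passage with exit $e\colon P\to Q$, the next point lies outside $R$ or lies in $R_Q$ with $w$ close to $1$. By Lemma 13, an orbit starting in $S_P$ therefore splits into consecutive passages. If there are only finitely many, the remaining orbit stays in one box $S_Q$, either forever or until it leaves $R$ for good. In particular, every visit to a box $S_e$ ends a passage. The sequence of pairs (exit, length) is the *itinerary* of the orbit. The orbit stays in a compact subset of $\Omega^\circ$ that is independent of $g$.

### 4.3 Polynomial Networks

Call a smooth map $f$ *adapted* if its $i$-th component is divisible by $x_i$ for $i=1,2$, and it has the same 1-jet as $F$ at $0$ and at all $O_P$. We consider adapted maps in a small $C^\infty(\Omega)$-neighbourhood of $F$.

The local unstable manifold of $O_P$ is $\{w=0\}$. The local stable manifold is a curve $\{x=0,\ \bar y=\chi_P(w)\}$. Use the coordinates
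$$\xi=w,\qquad\eta=(\eta_1,\eta_2)=(x,\ \bar y-\chi_P(w)).$$
Write $x\circ f=\mu x$, and define
$$a_P=x\prod_{t\ge0}\frac{\mu(f^t(\xi,0))}{E}\prod_{t\ge1}\frac{E}{\mu(f^{-t}(0,\eta))},$$
where backward iterates are taken in the local unstable manifold. Define $u_P$ in the same way, with $w$ and $c_P$ in place of $x$ and $E$. The products converge geometrically. We omit the index $P$ when it is clear.

The quotients $(a\circ f)/(Ea)$ and $(u\circ f)/(c_Pu)$ are smooth and equal $1$ on both invariant manifolds. Hence
$$a\circ f=Ea\,(1+O(|\xi||\eta|)),\qquad u\circ f=c_Pu\,(1+O(|\xi||\eta|)).\tag{2}$$
As $f\to F$, the implied constants tend to $0$, and $a/x$ and $u/w$ tend to $1$.

For $e\colon P\to Q$, use the coordinates
$$\zeta=\bigl(\log(a_P(0,\eta)/\theta_e),\ \Lambda\eta_2\bigr)$$
on the unstable manifold, ranging over a square slightly larger than $[-0.1,0.1]^2$. On this square define the smooth functions
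$$\psi_e=\eta_2\circ f^2,\qquad U_e=u_Q\circ f^2,\qquad V_e=\frac{a_Q\circ f^2}{u_P},$$
where $\eta_2$ refers to $Q$. The last quotient extends to $w=0$ because both its terms are divisible by $w$. For $f=F$ the three functions are $400|\zeta|^2$, $1$ and $\gamma_e\exp(\zeta_1/2)$, with $|\zeta|$ the Euclidean norm.

We fix the neighbourhood of $F$ so small that $a/x$, $u/w$, $U_e$ and the Hessian of $\psi_e$ are within $1\%$ of their values for $F$. Finitely many further requirements of this kind, all depending only on $F$, are imposed below.

**Definition 14.** An adapted map is *$r$-tuned* if, for every edge $e$, the 1-jets of $\psi_e,U_e,V_e$ at $\zeta=0$ are those of
$$400(|\zeta|^2-r^2),\qquad1,\qquad\gamma_e\exp(\zeta_1/2+rb_e).$$

**Lemma 15.** *For some $D_0$, the chosen neighbourhood of $F$ contains a compact set of adapted maps in $\mathcal P_{3,D_0}$ that includes an $r$-tuned map for every small $r>0$.*

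*Proof.* Let $I(f)$ be the vector of all the jets in Definition 14. It depends continuously on $f$. Near each $S_e$, add to the three formulas in Lemma 13(2) affine functions of $(L_e,\bar y)$, multiplied by $w$ in the second formula, and cut them off. This gives an affine family of adapted maps $F_s=F+\sum s_j\Phi_j$ with $I(F_s)=I(F)+s$.

Restrict $s$ to a small ball $|s|\le\delta$. Approximate $F$ and the $\Phi_j$ by polynomials in $C^\infty(\Omega)$. Divisibility is kept by approximating the quotients, and the prescribed jets are kept by Hermite interpolation. We obtain adapted polynomials $f_s$ of bounded degree with
$$|I(f_s)-I(F)-s|\le\delta/2.$$
By Brouwer's theorem, $I(f_s)$ takes every value within $\delta/2$ of $I(F)$. For small $r$, this includes the value required by Definition 14. ∎

Fix $r_i\to0$ and $r_i$-tuned maps $f_i\to f_\infty$ in this compact set. Let $k(i)$ be the first step of a round so late that $n_k\ge1/r_i$ for all $k\ge k(i)$. We call $(e_k,T_k)_{k\ge k(i)}$ the *correct itinerary*.

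**Lemma 16.** *For large $i$ there is a point $X^i$ with $u(X^i)=1$ whose itinerary under $f_i$ is correct. All its passages lie in the interiors of their boxes, and each has $\zeta(X_T)=O(r_i)$.*

The proof is in Appendix B.

We must also allow additional contracting variables. An *extension* consists of integers $d\ge3$ and $D\ge D_0$, together with maps $\nu_f\in\mathcal P_{d-3,D}$ that depend continuously on the adapted map $f\in\mathcal P_{3,D_0}$, fix $0$, and have nilpotent derivative there. Write $f^+=f\times\nu_f$, call the new variables $z$, and identify $X\in\mathbb R^3$ with $(X,0)$.

Choose a norm and a small closed ball about $z=0$ on which the derivative of $\nu_{f_\infty}$ has norm less than $\min_Pc_P/2$. After multiplying all boxes by this ball, itineraries are defined as before for maps near $f_\infty^+$.

**Lemma 17.** *Fix an extension. For all large $i$ there is a neighbourhood of $(f_i^+,X^i)$ in $\mathcal P_{d,D}\times\mathbb R^d$ in which every itinerary is a prefix, possibly infinite, of the correct one.*

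*Proof sketch.* An orbit can make another passage only if $\zeta$ is very close to the curve $\psi_e=0$, which is almost a circle of radius $r_i$. A relative error much larger than $r_i$ therefore ends the itinerary, whereas a wrong counter value requires an error of order one.

The error caused by a perturbation is an analytic function on this curve. Its maximum grows by a bounded factor per round. The error could still stay hidden if the orbit visited only points near its zeros. The degree bound limits the number of zeros, and blocks 1 and 2 force visits to more points than that. The full proof is in Appendix C. ∎

### 4.4 Undecidability

Let $e_*$ leave the state $P$, and put $c=c_P\le\exp(-B)$. In the coordinates of $P$, define for $T\in\mathbb N$
$$q=400\Bigl(\bigl(\tfrac{x}{E\theta_{e_*}}-1\bigr)^2+\bar y^2\Bigr),\qquad q_T=q+25\bigl(w/c^{T+1}-1\bigr)^2-1.$$
The ellipsoid $\{q_T\le1\}$ is contained in $S_{e_*}$. Call a compact subset of Euclidean space *effectively compact* if its complement is a computably enumerable union of open rational boxes.

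**Lemma 18.** *For every extension there are a computably enumerable undecidable set $\mathcal T\subseteq\mathbb N$ and an effectively compact set $\mathcal K$ of pairs $(f,X)$, with $f\in\mathcal P_{3,D_0}$ adapted and $X\in\bigcup_P S_P$, such that:*

1. *If $T\in\mathcal T$, the orbit of some pair in $\mathcal K$ meets $\{q_T<0\}$.*
2. *If $T\notin\mathcal T$ and $(f,X)\in\mathcal K$, then the orbits of all pairs near $(f^+,X)$ in $\mathcal P_{d,D}\times\mathbb R^d$ stay in $\{q_T\ge1\}$.*

*Proof.* Fix a large $i$, and put $\mathcal T=\{T_k:k\ge k(i),\ e_k=e_*\}$. Let $\mathcal K$ consist of the pairs with adapted $f$ in a small closed rational box about $(f_i,X^i)$. Choose the box so that all $(f^+,X)$ lie in the interior of the neighbourhood of Lemma 17. Being adapted amounts to linear equations with computable coefficients, so $\mathcal K$ is effectively compact.

Let $g$ be near $f^+$, and consider a correct passage with exit $e_*$ and length $T'$. Let $c_g$ be the continuation of the eigenvalue $c$. The passage starts with $u$ close to $1$. For adapted maps $u/w$ is close to $1$, and the coordinates of Appendix A depend analytically on $g$. Lemma 20 in that appendix therefore gives
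$$w(X_{T'+1})=(1+\vartheta)\,c_g^{T'+1}+O(\|g-f^+\|),\qquad|\vartheta|\le0.1.$$

For $(f_i,X^i)$ and $T'=T$, Lemma 16 and the closeness to $F$ also give $q\le1/2$ at this point. Hence $q_T<0$ there, which proves (1).

For (2), a visit to $\{q_T\le1\}$ ends a passage with exit $e_*$. By Lemma 17 its length $T'$ lies in $\mathcal T$, so $T'\ne T$. If $g$ is close enough to $f^+$, depending on $T$, the displayed formula excludes $|w/c^{T+1}-1|\le0.3$ for all $T'\ne T$. But this inequality holds on $\{q_T\le1\}$. ∎

**Theorem 19.** *There are integers $D_0$ and $d_0$ with the following properties.*

1. *For $d\ge3$ and $D\ge D_0$, the problem $\mathrm{PE}(d,D)$ has no complete decision method.*
2. *For $d\ge d_0$ and $D\ge2$, it has no complete decision method, even if $A=[0,1]^d$ is fixed.*

*Proof.* (1) Use the extension $\nu_f=0$. A name of
$$A_T=(\Omega\times[-1,1]^{d-3})\cap\{q_T\ge0\}$$
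is computable from $T$. If $T\in\mathcal T$, some instance $(f^+,A_T,X)$ with $(f,X)\in\mathcal K$ escapes. If $T\notin\mathcal T$, all these instances are robustly trapped, because nearby orbits stay in a compact subset of $A_T^\circ$.

Suppose that a complete method exists. Run it on the name of $A_T$ and on all finite prefixes of names of pairs $(f,X)$. Each answer "trapped" certifies an open set of pairs. These sets cover $\mathcal K$ if and only if $T\notin\mathcal T$. Covering an effectively compact set is semi-decidable. Hence $\mathcal T$ is decidable, a contradiction.

(2) Put $\Psi(X)=(q(X)-q(0),\,w^2)$, and define $\tilde f(X,z)=(f(X),\Psi(f(X)))$ on $\mathbb R^5$. The automorphism $(X,z)\mapsto(X,z-\Psi(X))$ conjugates $\tilde f$ to $f\times0$. Moreover, $q_T(X)=\ell_T(X,\Psi(X))$ for an affine function $\ell_T$ computable from $T$.

Let $L=2D_0$ and factor $\tilde f=g_L\circ\dots\circ g_1$ as follows. For $j<L$, the quadratic map $g_j$ appends the monomials of degree $j+1$ to the list of monomials of degrees $1,\dots,j$. The map $g_L$ is linear and carries the coefficients of $\tilde f$. Define the quadratic map
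$$\hat f(Y_1,\dots,Y_L)=\bigl(g_L(Y_L),\,g_1(Y_1),\dots,\,g_{L-1}(Y_{L-1})\bigr).$$
Let $d_0$ be its dimension. For $d>d_0$, append coordinates that are mapped to zero. Start with $Y_1=(X,\Psi(X))$ and all other coordinates zero.

The iterate $\hat f^L$ is the product of $\tilde f$ and of the cyclic rearrangements of its factorisation. These fix $0$ and have nilpotent derivative there, since $\tilde f$ has derivative zero at $0$. After the conjugation above, $\hat f^L$ is thus of the form $f\times\nu_f$. The conjugated $L$-th iterates of maps in $\mathcal P_{d,D}$ have bounded degree. Apply Lemma 18 to the extension with this degree bound.

If $T\in\mathcal T$, one of the resulting orbits meets $\{\ell_T(Y_1)<0\}$. If $T\notin\mathcal T$, all nearby orbits stay in $\{\ell_T(Y_1)\ge1/2\}$. At times divisible by $L$, this follows from Lemma 18, because the contracting coordinates remain as small as we please. At other times $Y_1$ is as close to $0$ as we please, and $\ell_T(0)=q_T(0)>1$.

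All these orbits lie in a fixed ball. Compute a parallelepiped with one face in $\{\ell_T=0\}$ whose interior contains the part of this ball where $\ell_T>0$. Conjugate by an affine map that sends it to $[0,1]^d$. The argument of (1) now applies. ∎

## 5 Conclusion and Future Work

For real polynomials in one variable, robustness under changes of the coefficients, the set and the point already forces a trapped instance to have a robust invariant. Neumann's algorithm is therefore complete in every degree. In the ranges of Theorem 19 there is no complete method. In particular, no computable reduction to the problem for continuous maps sends all robust instances to robust instances there.

We have not settled dimension two. Our construction uses the third coordinate to confine surviving orbits to a small closed curve, and we know no planar substitute. We also have no useful bounds on $D_0$ and $d_0$, so maps of low degree in few variables remain open.

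## A Estimates for Section 4

Fix an extension, and let $g\in\mathcal P_{d,D}$ satisfy $\|g-f_i^+\|\le\varepsilon$, with $i$ large and $\varepsilon$ small. Implied constants are independent of $i$, $\varepsilon$ and the orbit.

The saddle $O_P$ continues to a saddle of $g$ with simple eigenvalues $E_g=E+O(\varepsilon)$ and $c_g=c_P+O(\varepsilon)$. These are its weakest unstable and weakest stable eigenvalues.

Subtracting the graphs of the local invariant manifolds gives coordinates $(\xi,\eta)$ in which these manifolds are $\{\eta=0\}$ and $\{\xi=0\}$. Here $\xi$ includes the variables $z$. Correct $\eta_1$ and $\xi_1$ linearly so that their differentials at the saddle are left eigenvectors for $E_g$ and $c_g$. The coordinates depend analytically on $g$. For $g=f^+$ with $f$ adapted, they are those of Section 4.3 together with $z$.

We define $a$, $u$ and $\zeta$ for $g$ by the same functions of $(\xi,\eta)$ as for $f_i$.

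**Lemma 20.** *There is $\kappa<1$ such that every $g$-orbit segment $X_0,\dots,X_T$ in $S_P$ satisfies $|\xi(X_t)|=O(c_g^t)$, $|\eta(X_t)|=O(E_g^{t-T})$, and*
$$E_g^Ta(X_0)=a(X_T)+O(\varepsilon+\kappa^T),\qquad c_g^{-T}u(X_T)=u(X_0)+O(\varepsilon+\kappa^T).$$

*Proof.* Write $\xi_t,\eta_t$ for the coordinates of $X_t$, and put $\delta_t=|\xi_t|+|\eta_t|$. The map contracts $|\xi|$ and expands $|\eta|$ uniformly, so $\sum\delta_t=O(1)$. In norms adapted to the linear part,
$$|\xi_{t+1}|\le c_g(1+O(\delta_t))|\xi_t|,\qquad|\eta_t|\le E_g^{-1}(1+O(\delta_t))|\eta_{t+1}|.$$
These norms are uniformly equivalent to the standard one. The first two bounds follow.

The function $a\circ g-E_ga$ of $(\xi,\eta)$ vanishes on $\eta=0$ and has zero differential at the origin. It differs by $O(\varepsilon)$ in $C^2$ from the corresponding function for $f_i^+$. By (2),
$$a(X_{t+1})-E_ga(X_t)=O\bigl(|\eta_t|\,(|\xi_t||\eta_t|+\varepsilon\delta_t)\bigr).$$
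Multiply by $E_g^{T-1-t}$ and sum over $t$. Since $\sum|\xi_t||\eta_t|=O(\kappa^T)$ for a suitable $\kappa<1$, this gives the estimate for $a$. For $u$, replace the first factor $|\eta_t|$ by $|\xi_t|$ and multiply by $c_g^{-t-1}$. ∎

For an edge $e\colon P\to Q$, let $\tilde\psi_e(\zeta)$ and $s_e(\zeta)$ be the restrictions of $\eta_2\circ g^2$ and $a_Q\circ g^2$ to the unstable manifold at $P$. For $g=f_i^+$ we have $s_e=0$. Hence
$$\|\tilde\psi_e-\psi_e\|_{C^2}=O(\varepsilon),\qquad\|s_e\|_{C^1}=O(\varepsilon).$$

Let a passage have exit $e$, let $\xi,\zeta$ belong to its point $X_T$, and put $X'=g^2(X_T)$. Comparison with $f_i^+$ and expansion in $\xi$ give
$$\begin{aligned}
\eta_2(X')&=\tilde\psi_e(\zeta)+O(|\xi|),\\
u(X')&=U_e(\zeta)+O(|\xi|+\varepsilon),\\
a(X')&=s_e(\zeta)+V_e(\zeta)\,u(X_T)+O\bigl(|\xi|(|\xi|+\varepsilon)\bigr).
\end{aligned}\tag{3}$$

## B Proof of Lemma 16

Here $g=f_i$ and $\varepsilon=0$. Write $r=r_i$. Since $T_k\ge1/(2Br)$, the terms $\kappa^{T_k}$ and $c_P^{T_k}$ are $O(r^3)$.

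Start with the arc $\{a=\exp(-n_{k(i)}),\ u=1,\ |\eta_2|\le r^2\}$ in $S_{P_{k(i)}}$. We construct nested compact subarcs $I_k$ on which all passages before the $k$-th are correct. At the start $X_0$ of the $k$-th passage we require
$$u=1+O(r^2),\qquad a=\exp(-n_k+rt)\quad\text{with }|t|\le1/2.$$
We also require that $\eta_2$ runs through $[-r^2,r^2]$ from one end of $I_k$ to the other.

Given $I_k$, put $T=T_k$, $e=e_k$ and $\delta_j=E^{j-T}/2$. By (1), (2) and closeness to $F$, we have $|x(X_j)|\le1.1E^{j-T}$ for $j\le T$, as long as the earlier points lie in $S_{P_k}$. Closeness to $F$ also gives $|\eta_2\circ f_i-\Lambda\eta_2|\le|\eta|$. Thus, if $\eta_2(X_j)=\pm\delta_j$, then $\pm\eta_2(X_{j+1})\ge\delta_{j+1}$.

As $\delta_0\le r^2$, we can pass successively to subarcs on which $\eta_2(X_j)$ runs through $[-\delta_j,\delta_j]$, for $j=0,\dots,T$. These points lie in the interior of $S_{P_k}$.

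Restrict further so that $\zeta_2(X_T)$ runs through $[0,2r]$. Lemma 20 and (1) give $\zeta_1=rt+O(r^2)$, so $X_{T+1}$ lies in the interior of $S_e$. By (3) and tuning, $\eta_2(X')$ is below $-r^2$ at one end and above $r^2$ at the other. Moreover,
$$u(X')=1+O(r^2),\qquad a(X')=\exp\bigl(-n_{k+1}+r(t/2+b_e)+O(r^2)\bigr).$$
The constant in the first estimate uses only $|\zeta|\le3r$, so it does not grow with $k$. Since $|t/2+b_e|\le3/8$, a last restriction gives $I_{k+1}$.

Any point of $\bigcap_kI_k$ serves as $X^i$. ∎

## C Proof of Lemma 17

Suppose that the lemma fails for infinitely many $i$. For each such $i$, choose $(g,X)$ within $\varepsilon$ of $(f_i^+,X^i)$ whose itinerary contains a wrong passage. We may take $\varepsilon=\varepsilon_i$ as small as we like. Write $r=r_i$. We require that $\varepsilon\le\exp(-1/r)$ and that the first passage is correct. Let $K>k(i)$ be the index of the first wrong passage. All limits below are taken as $i\to\infty$.

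### C.1 One Step

The function $\tilde\psi_e$ is uniformly convex. Its minimum is $-400r^2+O(\varepsilon)$ and is attained at distance $O(\varepsilon)$ from $0$. Its zero set is therefore a closed curve $\Gamma_e$ in the annulus $0.9r\le|\zeta|\le1.1r$. Put $\|s_e\|=\max_{\Gamma_e}|s_e|$.

For $e\colon P\to Q$, take $c_g$ at $P$ and $E_g$ at $Q$, and put
$$\lambda_e=\frac{\log c_g}{\log c_P},\qquad\lambda_e'=\frac{\log E_g}{B},\qquad\Delta_e=\frac{\lambda'_e-\lambda_e}{r}.$$
Both $\lambda_e$ and $\lambda'_e$ are $1+O(\varepsilon)$.

For $k(i)\le k<K$, let $\zeta^k$ be the value of $\zeta$ at the point $X_{T_k}$ of the $k$-th passage. Put $t_k=\zeta^k_1/r$. With $e=e_k$, put
$$N_k=\gamma_ec_g^{T_k}=\exp\bigl(-\lambda_en_{k+1}+O(\varepsilon)\bigr),\qquad\sigma_k=\frac{s_e(\hat\zeta^k)}{rN_k},$$
where $\hat\zeta^k$ is a point of $\Gamma_e$ nearest to $\zeta^k$.

**Lemma 21.** *For large $i$ and $k(i)\le k<K$, we have $|t_k|\le2$ and $|\zeta^k-\hat\zeta^k|=O(r^2)$. For every $M$, the following also holds for large $i$. If $|\sigma_k|\le M$ and $|\Delta_{e_k}n_{k+1}|\le M$, then $k+1<K$ and*
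$$t_{k+1}=t_k/2+b_{e_k}+\sigma_k+\Delta_{e_k}n_{k+1}+O_M(r).\tag{4}$$

*Proof.* Passage $k+1$ exists because $k<K$. Let it start at $X'$ and have exit $e'$, length $T'$ and final coordinates $\zeta'$. Put $n'=BT'+j_{e'}$ and $a'=a(X')$.

By (3), the numbers $N_k$, $a'$ and $x(X')$ are exponentially small in $1/r$. During a passage we have $|x\circ g|\le2E|x|+O(\varepsilon)$. Hence $T'$ is at least a positive constant times $1/r$. Lemma 20 now gives
$$a'=\exp\bigl(-\lambda'_en'+\zeta'_1+O(r^2)\bigr),\qquad|\eta(X')|=O(a').\tag{5}$$

The first line of (3) yields $\tilde\psi_e(\zeta^k)=O(a'+N_k)$. By convexity,
$$|\zeta^k-\hat\zeta^k|=O\bigl((a'+N_k)/r\bigr).$$
This proves the first two assertions. By the second line of (3), every passage up to the $K$-th then starts with $u=1+O(r^2)$. For the first passage this holds by the choice of $X$.

Replacing $s_e(\zeta^k)$ by $s_e(\hat\zeta^k)$ costs $O(\varepsilon(a'+N_k)/r)$. The third line of (3), Lemma 20 and tuning therefore give
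$$a'(1+O(r^2))=N_k\bigl(1+r(t_k/2+b_e+\sigma_k)+O(r^2)\bigr).$$
If $|\sigma_k|\le M$, we can take logarithms and compare with (5):
$$\lambda'_e(n_{k+1}-n')+\zeta'_1=r\bigl(t_k/2+b_e+\sigma_k+\Delta_en_{k+1}\bigr)+O_M(r^2).$$
Under the hypotheses the right-hand side tends to zero, while $|\zeta_1'|\le0.2$. So the integers $n'$ and $n_{k+1}$ agree. Passage $k+1$ is thus correct, and (4) follows. ∎

### C.2 The Degree Bound

The next lemma is a form of the Bautin ideal argument [3, 9].

**Lemma 22.** *Suppose that $\|s_e\|>0$ for all $i$. Along a subsequence, the curves $\Gamma_e$ have parametrisations by $\varphi\in\mathbb R/2\pi\mathbb Z$, with Lipschitz constants $O(r)$, in which $s_e/\|s_e\|$ converges uniformly to a real-analytic function $S\not\equiv0$.*

*Proof.* Regard the coefficients of $g$ and of the adapted polynomial that defines $a,u,\zeta$ as one finite-dimensional parameter $\beta$. Our parameters converge to $\beta_\infty=(f_\infty^+,f_\infty)$. The functions $\tilde\psi_e$ and $s_e$ are analytic in $(\beta,\zeta)$ near $(\beta_\infty,0)$, since the products in Section 4.3 converge uniformly on complex neighbourhoods.

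At $\beta_\infty$, the function $\tilde\psi_e$ has a non-degenerate minimum of value $0$ at $\zeta=0$. The analytic Morse lemma with parameters gives a change of variables $\zeta=Z(\beta,\omega)$ with
$$\tilde\psi_e=400|\omega|^2+\min\tilde\psi_e.$$
So $\Gamma_e$ is parametrised by $Z(\beta,\varrho\cos\varphi,\varrho\sin\varphi)$, where $\varrho/r\to1$.

Treat $\varrho$ as a free variable, and expand
$$s_e\bigl(Z(\beta,\varrho\cos\varphi,\varrho\sin\varphi)\bigr)=\sum_{n\in\mathbb Z}A_n(\beta,\varrho)\exp(\mathrm in\varphi).$$
On a small complex polydisc about $(\beta_\infty,0)$, the left-hand side is bounded and holomorphic for $|\operatorname{Im}\varphi|\le1$. Hence $A_n=O(\exp(-|n|))$ there.

The ring of holomorphic germs is Noetherian, so the ideal of all $A_n$ is generated by those with $|n|\le N$, for some $N$. At our parameters, Theorem 6 gives
$$|A_n|\le C\exp(-|n|)\max_{|j|\le N}|A_j|\le C\exp(-|n|)\,\|s_e\|.$$
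The normalised functions are thus uniformly bounded on a complex strip. By Montel's theorem a subsequence converges, and the limit has maximum modulus $1$ on the real circle. ∎

### C.3 The First Visible Error

Put $G_e(m)=\|s_e\|\exp(\lambda_eH_em)/r$. For a step $k$ along $e$ in round $m$, with $\|s_e\|>0$, we have
$$|\sigma_k|\asymp G_e(m)\,\exp\bigl(-\lambda_e(H_e-H_k)m\bigr)\,\frac{|s_e(\hat\zeta^k)|}{\|s_e\|},\tag{6}$$
where $\asymp$ means equality up to bounded factors. If $\|s_e\|=0$, then $\sigma_k=0$.

Let $m_i$ be the least $m$ such that $G_e(m)\ge1$ or $|\Delta_e|H_em\ge10$ for some edge $e$. It exists, since otherwise Lemma 21 would show that all passages are correct. By taking $\varepsilon_i$ small, we make $m_i$ exceed the initial round by an amount tending to infinity.

By minimality, $G_e(m_i)=O(1)$ and $|\Delta_e|H_em_i\le10+o(1)$. Pass to a subsequence along which, for every $e$,
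$$G_e(m_i)\to G_e,\qquad\Delta_em_i\to\delta_e.$$
Call a step *visible* if it is a top step of an edge with $G_e>0$.

Fix any $J$. Up to round $m_i+J$, both error terms in Lemma 21 are bounded independently of $i$. So, for large $i$, all these passages exist and are correct. In rounds $m_i,\dots,m_i+J$, equation (4) becomes
$$t_{k+1}=t_k/2+b_{e_k}+\sigma_k+\delta_{e_k}H_k+o(1),\qquad|t_k|\le2,\quad|\delta_{e_k}H_k|\le10.\tag{7}$$
In these rounds, for large $i$, we therefore have
$$|\sigma_k|\le14.\tag{8}$$
This bound does not depend on $J$. By (6) and Lemma 12(2), we also have $\sigma_k=o(1)$ at all steps of these rounds that are not visible.

Suppose that no step is visible. Then all $G_e$ vanish, so $|\delta_e|H_e=10$ for some $e$. By Lemma 12(3), a top step of $e$ occurs within boundedly many rounds after $m_i$. There (7) gives $10\le2+1+1/8+o(1)$, which is false. Hence there are visible steps.

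### C.4 The Tests

Say that block 1 has *depth* $v$ in round $m$ if $m$ is odd and $3^v$ exactly divides $m$. Say that block 2 has depth $v$ if $m\equiv1\pmod5$ and $7^v$ exactly divides $m$.

After its initial test, such a block makes $v$ passes through the down loop, a *turn*, $v$ passes through the up loop, and an exit. Each of these takes two steps. The edges in the passes and the exit do not depend on $v$. The only non-zero $b_e$ occurs at the first step of the turn.

The heights in the $l$-th down pass and in the $l$-th last up pass depend only on $l$. They decrease strictly in $l$ and are $O((5/7)^l)$. The heights in the turn are $O((5/7)^v)$. For large $v$, there is therefore no top step between the first down pass and the last up pass.

Pick a visible step in a round $m\ge2$. Choose $j\in\{1,2\}$ such that this step is not in block $j$. Let $\mathbf w$ be the sequence of edges and heights from the end of the last preceding block $j$ up to this step. It involves each of the other two blocks at most once. By Lemma 12(3) and the Chinese remainder theorem, for every $v$ there is an arithmetic progression of rounds in which block $j$ has depth $v$ and is followed by $\mathbf w$.

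In such a round, consider the first visible step after the turn. For large $v$ it lies in the last up pass, the exit or $\mathbf w$, at a position independent of $v$. Let $e$ be its edge. Let $t(v)$ be the value of $t_k$ there, in any such round at bounded distance after $m_i$.

*Claim.* There are $v_0$ and numbers $\epsilon(v)>0$, independent of the choice of rounds, such that $|t(v)-t(v')|\ge\epsilon(v)$ for fixed $v_0\le v<v'$ and large $i$.

From the end of the first down pass until the visible step, (7) holds with $\sigma_k=o(1)$. In a block of depth $v$, the up loop therefore starts with
$$t=\tfrac1{16}+O((5/7)^v)+o(1).$$
In a block of depth $v'$, when $v$ up passes remain, we have
$$t=\tfrac1{16}\,4^{v-v'}+O((5/7)^v)+o(1).$$
The implied constants depend only on the program. For $v\ge v_0$, the two values differ by at least $1/32$. From then on, both runs use the same edges and heights until the visible step. Each step halves the difference up to $o(1)$, and the number of these steps depends only on $v$. This proves the claim.

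Apply Lemma 22 to $e$, and let $S$ have $N$ zeros on the circle. Consider the depths $v_0,\dots,v_0+N$, and let $J'$ bound the moduli of their progressions. For any fixed $J$, choose for each depth a suitable round in $[m_i+J,\,m_i+J+J']$.

By the claim and Lemma 21, the parameters $\varphi$ of the $N+1$ resulting points $\hat\zeta^k$ are separated by a positive constant independent of $J$. At least one of them is at least half that distance from every zero of $S$. So $|S(\varphi)|\ge\epsilon_0$ there, with $\epsilon_0>0$ independent of $J$. At this step, (6) gives
$$|\sigma_k|\ge C^{-1}\epsilon_0\,G_e\exp(H_eJ)$$
for large $i$, with $C$ independent of $J$. Since $G_e>0$, a large $J$ contradicts (8). ∎
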